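# Finding the Optimal Channel Sensing Order Is NP-Hard, Even When All Channels Fade Alike

Claude

*Autonomous unpublished manuscript*

**Abstract**—A secondary user senses and probes N channels one after another, loses a fraction β of the slot at each step, and transmits on one channel at an adapted rate. The known exact methods for choosing the sensing order take exponential time. We determine the complexity of this problem when β is part of the input. It is NP-hard even if all channels have the same Rayleigh fading law, with any fixed rational mean SNR, and differ only in idle probability. The same holds for every fixed, efficiently computable rate law with a finite mean and a smooth positive density. It also holds for every fixed rational rate table with at least two rates, where we give a fully polynomial-time approximation scheme (FPTAS). If the Rayleigh mean SNRs may vary within any fixed interval, the problem is strongly NP-hard. In that setting, unless NP = RP, no polynomial-time online policy has regret poly(N, 1/β)·T^{1−a} over T slots, for any a > 0.

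**Index Terms**—Opportunistic spectrum access, sensing order, optimal stopping, computational complexity, online learning.

## I. INTRODUCTION

In sequential sensing, probing and accessing (s-SPA), a user exploits channel diversity by inspecting several channels before transmitting. Its strategy consists of a sensing order and a stopping rule. Once the order is fixed, backward induction gives the best rule. The difficulty lies in the order.

Yang et al. [1] proposed the policy IE-OSP for learning both parts under Rayleigh fading. In each slot it plays the strategy that is optimal for optimistic estimates of the idle probabilities and mean SNRs. Their simulations on small networks show regret that is logarithmic in time and sublinear in the number of channels, which they interpret as scalability. To scale, however, the policy must also solve an ordering problem in every slot.

That problem goes back to Jiang, Lai, Fan and Poor [2], who considered channels that are identical except for their idle probabilities. Such channels are totally ranked by quality, and at a fixed rate it is optimal to sense the best first. Jiang et al. showed that this rule fails under adaptive modulation, and replaced it with an exponential dynamic program. To our knowledge, neither a polynomial algorithm nor a hardness proof has been given for their model or for that of [1].

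Our contributions are as follows. Throughout, the sensing cost is part of the input.

1) The problem of [2] is NP-hard for every fixed smooth rate law, as defined in Section III. This includes Rayleigh fading at every rational mean SNR (Theorem 1).

2) For a common, fixed, rational rate table there is a dichotomy. One rate is solved by sorting. With two or more rates, the problem is NP-hard and has an FPTAS (Theorem 2).

3) The model of [1] is strongly NP-hard, however narrow the fixed interval of mean SNRs (Theorem 3). Unless NP = RP, no learning policy for it combines polynomial running time with regret poly(N, 1/β)·T^{1−a} (Corollary 1).

Section II reviews earlier work and Section III gives the model. Sections IV–VI prove the three results, and Section VII concludes.

## II. RELATED WORK

*Sensing order.* Exact dynamic programming and tractable special cases appear in [2]. Cheng and Zhuang [3] proposed a simple sorting rule.

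*Ordering in optimal stopping.* The closest hardness result is due to Agrawal, Sethuraman and Zhang [4], who proved NP-hardness for three-point distributions without a time cost. Their reduction designs a separate distribution for each variable. That freedom is absent here: the fading law is fixed in advance, and in Theorems 1 and 2 each channel is described by one number. Approximation schemes for the problem without time cost appear in [5], [6].

*Learning.* For a fixed order and bounded rewards, an efficient policy attains regret Õ(√T) [7]. Agarwal et al. [8] obtain √T-type bounds for monotone stochastic problems, given an offline algorithm. Corollary 1 shows that the offline difficulty cannot be bypassed in s-SPA.

*Borrowed ideas.* The V-shaped orders and the quadratic form in Section IV are modelled on completion time variance and half-product minimization [9], [10]. The FPTAS uses standard state trimming [11]. The marker channels in Section VI play the role of the enforcer jobs in classical scheduling reductions [12]. The only hardness results we assume are that PARTITION is NP-complete and that 3-PARTITION is strongly NP-complete [12].

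## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

Channel i is idle with probability $\theta_i$. When idle, it supports a random rate $X_i>0$. Channels and slots are independent. A user who stops at step k earns $c_k=1-k\beta$ times the observed rate, and skipped channels cannot be recalled. We consider instances with $(N+1)\beta<1$, so that every channel can be sensed.

Let
$$g_i(x)=E(X_i-x)^+,\qquad T_i(x)=x+\theta_i g_i(x).$$
On $[0,\infty)$ the map $T_i$ is nondecreasing and 1-Lipschitz. It is strictly increasing if $\theta_i<1$.

We number *positions from the back*, so position j is step $k=N+1-j$. Let $c_ku_j$ be the optimal expected reward from step k onward, for a given order. If channel i occupies position j, backward induction gives
$$u_0=0,\qquad u_j=T_i(\rho_ju_{j-1}),\qquad \rho_j=\frac{c_{k+1}}{c_k}=1-\frac{\beta}{1-k\beta}.\tag{1}$$
The acceptance threshold at position j is $\rho_ju_{j-1}$. The throughput of the order is $(1-\beta)u_N$.

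Under Rayleigh fading, the rate is $\ln(1+\mathrm{SNR})$ and the SNR is exponential with mean γ. Then
$$g(x)=\int_x^\infty e^{-(e^y-1)/\gamma}\,dy=e^{1/\gamma}E_1(e^x/\gamma),\tag{2}$$
where $E_1$ is the exponential integral.

### B. Problem Formulation

The *sensing order problem* is to find an order of maximum throughput. The input consists of the rational numbers β and $\theta_i$, together with the mean SNRs $\gamma_i$ if these vary.

Call a rate law *smooth* if:

- it has a finite mean;
- it has a positive $C^\infty$ density on its range $(0,x_{\max})$, where $x_{\max}\le\infty$;
- on each compact subset of $[0,x_{\max})$, the function g can be evaluated to t digits in time polynomial in t.

By (2) and the power series of $E_1$, the Rayleigh law with rational γ is smooth.

For a common law, write $T_\theta(x)=x+\theta g(x)$ and $\varphi_v(t)=[g(v+tg(v))-g(v)]/t$. Substitution gives
$$T_\theta(T_{\theta'}(v))-T_{\theta'}(T_\theta(v))=\theta\theta'\,[\varphi_v(\theta')-\varphi_v(\theta)].\tag{3}$$
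Since g is convex, $\varphi_v$ is nondecreasing. So when β = 0, it is optimal to sense the *least* available channel first. The sensing cost pushes in the opposite direction. Our reductions for a common law balance these two effects.

### C. Conventions

We write $O^*(y)$ for a quantity bounded in absolute value by y times a polynomial in N. The polynomial depends only on the fixed law or SNR interval. The scale parameter ε is always smaller than the reciprocal of a sufficiently large polynomial in N. The sign ≡ means equality up to a term that is the same for all orders under comparison. Other symbols are local to their sections.

The following lemma controls Taylor remainders.

**Lemma 1.** *Fix d. Let $x_0=0$ and $x_j(\varepsilon)=\Phi_j(x_{j-1}(\varepsilon),\varepsilon)$ for $j\le N$. Suppose that, along this trajectory, $|\partial_x\Phi_j|\le1$ and all partial derivatives of $\Phi_j$ of order at most d are $O^*(1)$. Then the first d derivatives of every $x_j$ are $O^*(1)$.*

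*Proof:* By the chain rule, $x_j^{(k)}-(\partial_x\Phi_j)x_{j-1}^{(k)}$ is a fixed polynomial in the partial derivatives of $\Phi_j$ and the derivatives of $x_{j-1}$ of order below k. By induction on k, it follows that $|x_j^{(k)}|\le|x_{j-1}^{(k)}|+O^*(1)$. Now sum over j. ∎

## IV. COMMON FADING WITH CONTINUOUS RATES

**Theorem 1.** *Fix any smooth rate law, for example Rayleigh fading with any rational mean SNR. The sensing order problem is NP-hard when all channels have this law.*

We first isolate a hard problem about signs. We then choose an operating point at which the two effects of Section III-B cancel, and expand the throughput there.

### A. A Problem About Signs

**Lemma 2.** *Given nonnegative integers $d_1,\dots,d_m$, it is NP-hard to minimize*
$$Q(x)=\sum_{h,l}\min(h,l)\,d_hd_lx_hx_l=\sum_{k=1}^m\Big(\sum_{h\ge k}d_hx_h\Big)^2$$
*over $x\in\{\pm1\}^m$.*

*Proof:* PARTITION asks whether $\sum_{i\le q}a_i\xi_i=0$ for some signs $\xi_i$. We may assume that all $a_i$ lie in an interval $[B,2B]$. To arrange this, take B larger than the sum of the original numbers, add B to each, and append equally many copies of B.

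Put $h_i=10qi$, $m=h_q+1$ and $L=4m$. Set
$$d_{h_i}=(L-h_i-1)a_i,\qquad d_{h_i+1}=(L-h_i)a_i,$$
and let all other $d_h$ be zero.

Suppose that $x_{h_i+1}=-x_{h_i}=:\xi_i$ for every i. Over the two indices of group i, we have $\sum d_hx_h=a_i\xi_i$ and $\sum hd_hx_h=La_i\xi_i$. Hence
$$Q(x)=\sum_i a_i^2\big[(L-h_i)^2+h_i-L\big]+L\Big(\sum_i a_i\xi_i\Big)^2\le 8qB^2L^2.$$

Otherwise, take the largest i with $x_{h_i+1}=x_{h_i}$. For each of the $10q-1$ values of k in $[h_i-10q+2,\,h_i]$,
$$\Big|\sum_{h\ge k}d_hx_h\Big|\ge(2L-2h_i-1)B-2qB\ge LB.$$
Thus $Q(x)\ge9qB^2L^2$.

Every minimizer is therefore of the first kind, and it minimizes $|\sum a_i\xi_i|$. ∎

### B. The Operating Point

Let $H=-g'$ be the tail function and $f=g''$ the density. Define
$$\Lambda(u)=\frac{f(u)g(u)^2}{2\,(g(u)+uH(u))}.$$

We claim that $\Lambda'<0$ somewhere in $(0,x_{\max})$. If not, then $fg\ge2\Lambda\ge c>0$ on some interval $[u',x_{\max})$. On that interval $f\ge c/g\ge cH/g=-c(\ln g)'$. Since g tends to zero at $x_{\max}$, the density would not be integrable.

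The iterates $T_{1/2}^R(0)$ increase to $x_{\max}$ as R grows. Also, $T_\theta^R(0)$ is continuous in θ and vanishes at θ = 0. We can therefore fix an integer R and a rational $\theta_0\in(0,\tfrac12]$ such that
$$\bar u=T_{\theta_0}^R(0)\quad\text{satisfies}\quad\Lambda'(\bar u)<0.$$

Our instances have R *anchor* channels with idle probability $\theta_0$, and $n=N-R$ *weak* channels. With $b=\Lambda(\bar u)$, the remaining parameters are
$$\theta_j=\varepsilon(1+\varepsilon z_j),\qquad \beta=b\varepsilon^2,\qquad z_j=O^*(1).\tag{4}$$

**Lemma 3.** *If the weak channels have idle probabilities in $[\varepsilon/2,2\varepsilon]$ and $\beta\le2b\varepsilon^2$, then every optimal order senses the anchors last.*

*Proof:* A weak channel raises the value in (1) by at most $2\varepsilon g(0)$. So every threshold is at most $\bar u+O^*(\varepsilon)$ and lies in a fixed compact subset of $[0,x_{\max})$. On that set, strict convexity and continuity give $\varphi_v(\theta_0)-\varphi_v(\theta_0/2)\ge c>0$.

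Suppose an anchor is sensed immediately before a weak channel, and exchange the two. Replacing the discount between them by 1 changes either value by $O(\beta)$. By (3), the exchange therefore gains at least $c\theta_0\varepsilon/2-O(\varepsilon^2)>0$. The maps applied afterwards are strictly increasing, so the throughput increases. ∎

### C. Expansion of the Throughput

Use the increasing coordinate $s=S(u)=\int_{\bar u}^u dx/g(x)$. Regard
$$\kappa=H(u)/2,\qquad\omega=u/g(u)$$
as functions of s, with Taylor coefficients $\kappa_i,\omega_i$ at s = 0. Since $d/ds=g\,d/du$,
$$\kappa'=-fg/2,\qquad\omega'=(g+uH)/g,\qquad\kappa'+b\omega'=\omega'\cdot(b-\Lambda).$$
Our choice of $\bar u$ and b thus gives
$$A:=-\kappa_1>0,\qquad\kappa_1+b\omega_1=0,\qquad D:=\kappa_2+b\omega_2>0.\tag{5}$$

**Lemma 4.** *Assume (4). Place the anchors last and number the weak channels $1,\dots,n$ from the back. With $Z_j=\sum_{i<j}z_i$,*
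$$S(u_N)\equiv\varepsilon^5G_5+\varepsilon^6G_6+O^*(\varepsilon^7),\tag{6}$$
*where*
$$G_5=\sum_j\big(Dj^2z_j-Ajz_j^2+Ejz_j\big),$$
$$G_6=-D\sum_jZ_j^2-A\sum_jz_j^2Z_j+\sum_j\big(\lambda_jz_j+\lambda'_jz_j^2\big).$$
*The coefficients $E,\lambda_j,\lambda_j'$ are $O^*(1)$ and do not depend on z or ε. All coefficients can be computed to t digits in time poly(N, t).*

*Proof:* Put $s_j=S(u_{R+j})$. For now, treat the weak probabilities $\theta_j$ and β as free variables of weights 1 and 2, respectively. Let $P_d$ be the part of weight d in the Taylor series of $s_n$.

The discount sends s to $s-\beta\omega(s)+O^*(\beta^2)$. The map $T_\theta$ sends s to $s+\theta+\theta^2\kappa(s)+\theta^3\nu(s)+O(\theta^4)$, for a smooth function ν. Counting s with weight 1, we get
$$\begin{aligned}s_j-s_{j-1}={}&\theta_j+(\kappa_0\theta_j^2-\omega_0\beta)+(\kappa_1\theta_j^2-\omega_1\beta)s_{j-1}\\&+(\kappa_2\theta_j^2-\omega_2\beta)s_{j-1}^2+\nu'(0)\theta_j^3s_{j-1}+\cdots.\end{aligned}$$
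The omitted terms of weight at most 4 are fixed multiples of $\theta_j^3$, $\theta_j^4$ and $\beta\theta_j^2$, and a multiple of $\beta^2$. Their sum over j does not depend on the order.

The starting value $s_0$ is a smooth function of β that vanishes at 0. Hence the parts of $s_{j-1}$ of weights 1 and 2 are
$$M_j=\sum_{i<j}\theta_i,\qquad W_j=\text{const}\cdot\beta+\sum_{i<j}(\kappa_0\theta_i^2-\omega_0\beta).$$
Therefore $P_1\equiv P_2\equiv0$, and
$$P_3\equiv\sum_j(\kappa_1\theta_j^2-\omega_1\beta)M_j,$$
$$P_4\equiv\sum_j\Big[(\kappa_2\theta_j^2-\omega_2\beta)M_j^2+(\kappa_1\theta_j^2-\omega_1\beta)W_j+\nu'(0)\theta_j^3M_j\Big].$$

Under (4), homogeneity gives $P_d(\theta,\beta)=\varepsilon^dP_d(1+\varepsilon z,b)$. So we substitute $\theta_j=1+z_j$ and $\beta=b$, and attach the factor $\varepsilon^{d+i}$ to the part of $P_d$ of degree i in z. We use $\theta_j^2=2\theta_j-1+z_j^2$, $M_j=j-1+Z_j$, and the telescoping identities
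$$\sum_j\theta_jM_j\equiv0,\qquad\sum_j(\theta_jM_j^2+\theta_j^2M_j)\equiv0.\tag{7}$$
Together with (5), they yield
$$P_3\equiv-A\sum_jz_j^2M_j,$$
$$P_4\equiv-D\sum_jM_j^2+\kappa_2\sum_jz_j^2M_j^2+\sum_{i<j}\Psi(z_i,z_j),$$
for a fixed polynomial Ψ.

Up to symmetric terms, the linear part of the last sum is a multiple of $\sum jz_j$, and its quadratic part is a multiple of $\sum jz_j^2$. The linear part of $-D\sum M_j^2$ is
$$-2D\sum_j(j-1)Z_j\equiv D\sum_j(j^2-j)z_j.$$

So nothing below $\varepsilon^5$ depends on the order. The quadratic part of $P_3$ and the linear part of $P_4$ give $G_5$. The cubic part of $P_3$, the quadratic part of $P_4$ and the linear part of $P_5$ give $G_6$.

The value $u_1=\theta_0g(0)$ is constant, and all later arguments of g lie in a fixed compact subset of $(0,x_{\max})$. Lemma 1 therefore bounds the remainder and the coefficients.

Finally, the coefficients are determined by finitely many derivatives of g at finitely many fixed points. Finite differences give these to t digits in polynomial time. Running (1) on power series truncated at fixed degree then gives the coefficients. ∎

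### D. Proof of Theorem 1

Take an instance $d_1,\dots,d_m$ of Lemma 2, not all zero, and let $n=3m+1$. Relabel the weak positions by $p=j-m-1\in\{-m,\dots,2m\}$. Describe a weak channel by the number w defined by
$$z=\frac DA\,(w+m+1)+\frac E{2A}.$$
If $w_p$ belongs to the channel in position p, expanding the cube shows that
$$G_5\equiv\frac{D^2}{3A}\sum_p(w_p-p)^3.\tag{8}$$

*Step 1: A V-shaped family of optimal orders.* The function $\Gamma_p(w)=(w-p)^3-9w^3$ has derivative $-3(2w+p)(4w-p)$. Its unique maximizer on $w\ge0$ is
$$w_p^*=p/4\quad(p\ge0),\qquad w_p^*=-p/2\quad(p<0).$$

Give the n channels the nominal values $w_p^*$. The sum $\sum w_p^3$ does not depend on the order. Hence $\sum(w_p-p)^3$ is maximal exactly when the nominal value in each position p is $w_p^*$. Call these orders *canonical*. Every other order loses at least 1/64, because all nominal values are multiples of 1/4.

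For each $h=1,\dots,m$, two channels have nominal value h/2. In a canonical order they occupy positions −h and 2h, in either arrangement. The other channels have fixed places.

*Step 2: Encoding the signs.* Put $\eta=1/(2000n^3)$ and $\delta=\eta/\max_hd_h$. Give the two channels of pair h the actual values
$$h/2+e_h\pm\delta d_h,$$
where the shifts $|e_h|\le\eta$ are chosen below. For every order, this changes $\sum(w_p-p)^3$ by at most $6n^3\eta<1/256$. Since $G_6=O^*(1)$, Lemmas 3 and 4 show that every optimal order is canonical.

Describe a canonical order by signs $x_h$, where $w_{-h}=h/2+e_h+\delta d_hx_h$. With $t=3h/2+\delta d_hx_h$, pair h contributes
$$(e_h+t)^3+(e_h-t)^3=2e_h^3+6e_ht^2$$
to the sum in (8). So, over canonical orders,
$$G_5\equiv\frac{6D^2}{A}\,\delta\sum_hhe_hd_hx_h.\tag{9}$$

*Step 3: The interaction between pairs.* Evaluate $G_6$ with all $e_h=0$. Put $y_h=(D/A)\delta d_hx_h$, and let $\bar z_h$ be the nominal z-value of pair h. Each term of $G_6$ involves at most two pairs.

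The number $y_h$ appears in the partial sum Z at exactly the 3h positions $-h<p\le2h$. These intervals are nested. Thus the part of $\sum Z_j^2$ that is quadratic in y equals $3\sum_{h,l}\min(h,l)y_hy_l$.

In $\sum_{i<j}z_iz_j^2$, fix h < l. The position pairs $(-l,-h)$, $(-l,2h)$, $(-h,2l)$ and $(2h,2l)$ contribute $2\bar z_h$, $-2\bar z_h$, $-2\bar z_l$ and $2\bar z_l$ to the coefficient of $y_hy_l$. These cancel.

Since $x_h^2=1$, all remaining terms are constant or linear in x. Consequently,
$$G_6\equiv-\frac{3D^3}{A^2}\,\delta^2Q(x)+\delta\sum_h\ell_hd_hx_h,\tag{10}$$
where the $\ell_h=O^*(1)$ are efficiently computable and independent of ε.

*Step 4: Removing the linear term.* Set $e_h=-\varepsilon A\ell_h/(6D^2h)$. Then $|e_h|\le\eta$, and introducing these shifts changes $G_6$ by only $O^*(\varepsilon)$. In (6), the term (9) cancels the linear term of (10), leaving
$$S(u_N)\equiv-\frac{3D^3}{A^2}\,\varepsilon^6\delta^2Q(x)+O^*(\varepsilon^7).$$

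Take ε to be $\delta^2$ divided by a sufficiently large polynomial in N. Since Q is integer-valued, every optimal order minimizes Q.

Finally, replace β and the weak probabilities by rationals within $\varepsilon^8$. Lemma 3 still applies, and (6) changes by $O^*(\varepsilon^8)$. The instance has polynomial length and is computable in polynomial time. Theorem 1 now follows from Lemma 2. ∎

## V. COMMON FADING WITH A FINITE RATE TABLE

Let the common rate take the values $0<r_1<\dots<r_L$ with positive probabilities. All these numbers are fixed rationals. A channel in outage is counted as busy.

**Theorem 2.** *If L = 1, it is optimal to sense in decreasing order of idle probability [2]. For every fixed table with $L\ge2$, the sensing order problem is NP-hard and has an FPTAS.*

### A. Structure of Optimal Orders

A *block strategy* divides the order into consecutive, possibly empty blocks, sensed in the sequence $L,L-1,\dots,1$. In block l it accepts exactly the rates that are at least $r_l$. Put $H_l=\Pr[X\ge r_l]$ and $m_l=E[X\mid X\ge r_l]$. The value of the strategy follows (1), with $T_i(x)$ replaced by $x+\theta_iH_l(m_l-x)$.

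Consider adjacent channels in block l, with discount ρ between them. Sensing θ before θ′, instead of the reverse, changes the value at the start of the pair by
$$(\theta-\theta')H_lm_l(1-\rho).\tag{11}$$

**Lemma 5.** *The optimum is attained by a block strategy in which each block is sensed in decreasing order of θ. If β > 0 and all $\theta_i<1$, every optimal order is the order of such an optimal strategy.*

*Proof:* Choose an order that maximizes $(u_N,u_{N-1},\dots,u_1)$ lexicographically. Suppose $u_j<u_{j-1}$, and move the channel in position j to position 1. Since $\rho_i$ is nondecreasing in i, induction shows that the new values satisfy $u'_{i+1}\ge u_i$ for $i<j$. Hence $u_j'>u_j$, and no value at a higher position decreases. This is a contradiction.

The thresholds $\rho_ju_{j-1}$ are therefore nondecreasing in j. Assign position j to the least l for which its threshold is at most $r_l$. This gives an optimal block strategy, and (11) allows us to sort each block.

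Under the additional assumptions, both modifications strictly improve the throughput whenever they apply. The argument then covers every optimal order. ∎

The case L = 1 of Theorem 2 is immediate from this lemma.

### B. The Approximation Scheme

Let $\eta\in(0,1)$ be the permitted relative error. Enumerate the at most $(N+1)^L$ choices of block sizes. Process the channels in decreasing order of θ, appending each to a block that is not full.

For each block l, record its current size, its expected reward $V_l$ given that it is reached, and the probability $P_l$ of passing through it. Appending a channel at step k performs the update
$$(V_l,P_l)\leftarrow\big(V_l+c_k\theta H_lm_lP_l,\ (1-\theta H_l)P_l\big).$$
The final throughput is $\sum_lV_l\prod_{l'>l}P_{l'}$.

After each channel, group states by their sizes and by a geometric grid of ratio $\sigma=1+\eta/(NL)$ in each coordinate, treating zero separately. Keep one state per group. Nonzero coordinates have logarithms bounded by a polynomial in the input length. The number of states is thus polynomial in that length and in 1/η.

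The updates are linear with nonnegative coefficients. By induction, after i channels each attainable state is matched by a retained state with the same sizes and with coordinates at least $\sigma^{-i}$ times as large. The best retained throughput is at least $\sigma^{-NL}\ge1-\eta$ times the optimum.

### C. Hardness

Let $a_1,\dots,a_q$, with $q\ge2$, be an instance of PARTITION. Put
$$h=H_2,\quad G=m_1-r_1=h(m_2-r_1),\quad A=\frac{1-h}2>0,\quad\alpha=\frac{hm_2}G>1.$$
Use one anchor and 2q weak channels, with
$$\theta_0=\frac{r_1+G\tau}{m_1},\quad\tau=(1-q)\varepsilon,\quad\theta=\varepsilon(1+\varepsilon z),\quad\beta=\frac{AG}{r_1}\varepsilon^2.$$
The values $z=O^*(1)$ are chosen below.

Every threshold is at most $r_1+O^*(\varepsilon)<r_2$, and the threshold at the anchor is $O^*(\varepsilon)<r_1$. By the construction in Lemma 5, an optimal order consists of a set $\mathcal F$ of weak channels in block 2, followed by the anchor and a set $\mathcal B$ of weak channels in block 1. It suffices to compare strategies of this form.

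Use the coordinate $S(u)=-h^{-1}\ln[(m_2-u)/(m_2-r_1)]$. Put $Y=(1-\tau)\prod_{\mathcal B}(1-\theta)$. At β = 0, composing the affine maps gives
$$S(u_N)=-\frac1h\ln\big(1-h(1-Y)\big)-\frac1h\sum_{\mathcal F}\ln(1-h\theta).\tag{12}$$

Give θ and τ weight 1, and β weight 2. The part of $S(u_N)$ of weight 1 is $\tau+\sum\theta$, which is constant. At weight 2, each channel in $\mathcal F$ also contributes the discount $-\beta r_1/G$. Hence the part of weight 2 is
$$\begin{aligned}&\equiv A\Big[\sum_{\mathcal B}\theta^2-\Big(\tau+\sum_{\mathcal B}\theta\Big)^2+\varepsilon^2|\mathcal B|\Big]\\&\equiv A\varepsilon^2\Big[\varepsilon^2\sum_{\mathcal B}z^2-\Big(|\mathcal B|-q+\varepsilon\sum_{\mathcal B}z\Big)^2\Big].\end{aligned}$$
By Lemma 1, all higher terms total $O^*(\varepsilon^3)$. Optimality therefore forces $|\mathcal B|=|\mathcal F|=q$.

At weight 3, the terms without β are symmetric within $\mathcal B$ and within $\mathcal F$, by (12). The terms βθ are governed by (11). At ε = 0, the derivative of $S(u_N)$ with respect to an intermediate value is $1/m_1$ in $\mathcal B$ and $1/G$ in $\mathcal F$. So the coefficient of βθ drops by 1 per step in $\mathcal B$, and by α per step in $\mathcal F$.

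Let $z_i$ and $z_i'$ belong to the ith channels sensed in $\mathcal B$ and $\mathcal F$. We obtain $S(u_N)\equiv\varepsilon^4G_4+O^*(\varepsilon^5)$, where
$$G_4=A\sum z_i^2-A\Big(\sum z_i\Big)^2+E\sum z_i-\sum iz_i-\alpha\sum iz_i'.$$
Here $E=O^*(1)$ is an efficiently computable rational, independent of z and ε.

Define $\zeta_i=\zeta_0-(\alpha-1)i/(2A)$. Choose $\zeta_0$ to solve $E=2A(\sum_{i=1}^q\zeta_i-\zeta_0)$, which is possible because $q\ge2$. Expanding the squares verifies that
$$G_4\equiv-\frac A{\alpha-1}\sum_i\big[(z_i-\zeta_i)^2+\alpha(z_i'-\zeta_i)^2\big]-A\Big(\sum_i(z_i-\zeta_i)\Big)^2.$$

Give the weak channels the values $\zeta_i\pm\delta a_i$, where $\delta\sum a_i$ is a sufficiently small rational constant. Placing a member of pair i at a rank other than i costs at least a fixed positive amount. Thus every optimal order has $z_i=\zeta_i+\delta a_ix_i$ and $z_i'=\zeta_i-\delta a_ix_i$ for some signs $x_i$. Over these orders,
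$$G_4\equiv-A\delta^2\Big(\sum_ia_ix_i\Big)^2.$$

Take ε to be $\delta^2$ divided by a sufficiently large polynomial in N. An optimal order then minimizes $|\sum a_ix_i|$ and decides PARTITION. All parameters are rationals of polynomial length, and Theorem 2 follows. ∎

## VI. UNEQUAL SNRS AND ONLINE LEARNING

We return to the model of [1], in which each Rayleigh channel has its own mean SNR. Fix any $0<\gamma_-<\gamma_+$.

**Theorem 3.** *There is a constant c such that, for Rayleigh channels with all $\gamma_i\in[\gamma_-,\gamma_+]$, it is NP-hard to find an order whose throughput is within $N^{-c}$ of the optimum. This holds even if all input numbers are ratios of integers bounded by a polynomial in N. Thus the problem is strongly NP-hard, and it has no FPTAS unless P = NP.*

### A. From Channels to Due Dates

Let $\mu(\gamma)$ be the mean rate at mean SNR γ. Its derivative is bounded away from zero on $[\gamma_-,\gamma_+]$. By (2), uniformly on this interval,
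$$g(x)=\mu(\gamma)-x+\frac{x^2}{2\gamma}+O(x^3).\tag{13}$$

Fix a rational $\gamma_0\in(\gamma_-,\gamma_+)$. Put $\mu_0=\mu(\gamma_0)$ and $\alpha=\mu_0/(2\gamma_0)$. Fix an integer $p_0\ge2$ with $\mu_0p_0/(p_0-1)<\mu(\gamma_+)$.

**Lemma 6.** *Let lengths $p_i\ge p_0$ and due dates $D_i\ge0$ be integers of size $O^*(1)$. One can choose Rayleigh channels with SNRs in $[\gamma_-,\gamma_+]$ and β = ε such that*
$$u_N\equiv-\mu_0\varepsilon^3J+O^*(\varepsilon^4),\qquad J=\sum_iw_i(M_i-D_i)^2+\sum_i(k_i+1)M_i.$$
*Here $k_i$ is the step at which channel i is sensed, and $M_i$ is the total length of the channels sensed after it. The weights do not depend on the order, and satisfy $\alpha\le w_i\le W$ for a constant W.*

*Proof:* Define $\bar\gamma_i$ by $\mu(\bar\gamma_i)=\mu_0p_i/(p_i-1)$, and put
$$w_i=\alpha\big[1+(p_i-1)(1-\gamma_0/\bar\gamma_i)\big],\qquad y_i=\alpha p_i+2w_iD_i/p_i.$$
Since $0<\bar\gamma_i-\gamma_0=O(1/(p_i-1))$, the weights obey the stated bounds.

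Choose the channel parameters by
$$\theta_i=\varepsilon(p_i-1),\qquad\mu(\gamma_i)=\mu(\bar\gamma_i)(1+\varepsilon y_i).$$
Then $\gamma_i=\bar\gamma_i+O^*(\varepsilon)$ lies in the required interval.

Index the channels by position, and let $v_j=u_j/\mu_0$. We have $v_{j-1}=\varepsilon M_j+O^*(\varepsilon^2)$ and
$$\rho_j(1-\theta_j)=1-\varepsilon p_j+\varepsilon^2(p_j-1-k_j)+O^*(\varepsilon^3).$$
Substituting (13) into (1) gives
$$\begin{aligned}1-v_j={}&(1-\varepsilon p_j)(1-v_{j-1})-\varepsilon^2p_jy_j\\&-\varepsilon^3\big[(p_j-1-k_j)M_j+(\alpha p_j-w_j)M_j^2\big]+O^*(\varepsilon^4).\end{aligned}$$

Let $P=\sum p_i$. When this recursion is unrolled, the term $\varepsilon^2p_jy_j$ acquires the factor $1-\varepsilon(P-p_j-M_j)+O^*(\varepsilon^2)$. Hence
$$v_N\equiv\varepsilon^3\sum_j\big[p_jy_jM_j+(p_j-1-k_j)M_j+(\alpha p_j-w_j)M_j^2\big]+O^*(\varepsilon^4).$$
As in (7), $\sum p_jM_j\equiv0$ and $\sum(p_jM_j^2+p_j^2M_j)\equiv0$. By the definition of $y_j$, the sum reduces to
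$$\sum_j\big[2w_jD_jM_j-w_jM_j^2-(k_j+1)M_j\big]\equiv-J.\qquad∎$$

### B. Proof of Theorem 3

An instance of 3-PARTITION consists of integers $a_1,\dots,a_{3q}\in(B/4,B/2)$ with sum qB, written in unary. It asks for a partition into triples of sum B. Assume $q\ge2$, and put $L=\lceil400Wq^3B^2/\alpha\rceil$. For an integer U chosen below, apply Lemma 6 to the following channels:

- one *item* channel of length $Ua_i$ and due date 0, for each i;
- L *marker* channels of length $p_0$ and due date $lUB$, for each $l=1,\dots,q-1$.

The total marker length is $\Pi=(q-1)Lp_0$. Neither Π nor N depends on U. We may therefore choose $U=O^*(1)$ so large that
$$\Pi\le U/2,\qquad qLW\Pi^2+2N(N+1)qBU\le\alpha LU^2/32,\qquad\mu_0\alpha LU^2\ge16.$$
The total length is then at most $2qBU$.

Call an order *exact* if the partial sums of the $a_i$, read from the back, include $B,2B,\dots,(q-1)B$. An exact order displays a 3-partition.

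If a 3-partition exists, list its triples from the back, and insert the markers of class l after the lth triple. Each marker is within Π of its due date, so
$$J\le3qW(2qBU)^2+qLW\Pi^2+2N(N+1)qBU\le\alpha LU^2/16.$$

If an order is not exact, some value lB is missed. Every marker of class l then has $|M_i-D_i|\ge U-\Pi\ge U/2$. Hence $J\ge\alpha LU^2/4$.

Take $\varepsilon=N^{-c'}$ for a sufficiently large integer constant c′. Compute each $\gamma_i$ to accuracy $\varepsilon^4$ and round it to a multiple of $\varepsilon^4$. The resulting error is absorbed in the remainder of Lemma 6. We conclude:

(∗) *If a 3-partition exists, every order that is not exact loses more than $\varepsilon^3$ in throughput.*

This proves the first claim with $c=3c'$. The construction takes polynomial time, and its numerators and denominators are polynomially bounded. Its optimal throughput is below 1, so an FPTAS would achieve additive error $N^{-c}$ in polynomial time. ∎

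### C. Consequence for Online Learning

A learning policy knows N, β and the horizon T. In each slot it chooses an order and a stopping rule, and observes the channels that it inspects. Its regret is T times the optimal throughput, minus its expected total reward.

Call the policy *efficient* if it is a randomized algorithm that runs in time poly(N, 1/β, T), reading observed SNRs through their binary expansions.

**Corollary 1.** *Let a > 0. Suppose an efficient policy has regret at most poly(N, 1/β)·$T^{1-a}$ on all Rayleigh instances with mean SNRs in $[\gamma_-,\gamma_+]$. Then NP = RP.*

*Proof:* Given an instance of 3-PARTITION, construct the channels of Section VI-B. Choose T polynomially large so that the regret bound is at most $T\varepsilon^3/4$. Simulate the policy, and accept if it ever plays an exact order. The policy reads polynomially many digits, which can be sampled in polynomial time with total variation error below 1/12.

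If there is no 3-partition, no order is exact, and we never accept.

Otherwise, consider the sum over slots of the gap between the optimal throughput and that of the strategy played. This sum is nonnegative, and its expectation is the regret. By (∗), it exceeds $T\varepsilon^3$ whenever no exact order is played. Markov's inequality bounds the probability of that event by 1/4.

We therefore accept with probability at least 2/3, which places unary 3-PARTITION in RP. ∎

### D. Discussion

*1) Source of the Hardness:* For a common law, sorting is optimal if the rate is fixed, by (11), or if sensing is free, by (3). The two sorted orders are opposite. Theorems 1 and 2 need rate adaptation and a sensing cost together.

*2) Range of Parameters:* These are worst-case results. The hard instances have small β and many rarely idle channels. For fixed β > 0, at most 1/β steps fit in a slot, and enumeration is polynomial in N. There is thus no conflict with the simulations in [1], which use β = 0.1.

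*3) Precision:* The gaps in Theorems 1 and 2 can be exponentially small. For a fixed rate table, the FPTAS shows that inverse-polynomial gaps are impossible unless P = NP. We have not determined whether a common Rayleigh law admits an FPTAS.

## VII. CONCLUSION

When the sensing cost is part of the input, finding the optimal sensing order under adaptive modulation is NP-hard, even for channels that differ only in availability. This holds for every smooth rate law and every rational table with at least two rates. With unequal Rayleigh SNRs, the hardness persists at inverse-polynomial accuracy. Unless NP = RP, it then rules out efficient learning with regret poly(N, 1/β)·T^{1−a}. Efficient worst-case guarantees of this form must therefore use an approximate benchmark or restrict the channel statistics.
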